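# Minimax Parameter Estimation with Spectral Lines for Systems with Unmodeled Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model of an autonomous system must be estimated from data that contain both noise and unmodeled dynamics. Sarker, Fisher, Gaudio and Annaswamy bounded the least-squares error for a deterministic input built from spectral lines. Their bound does not tend to zero when the unmodeled dynamics share a line with the input. This paper removes that error floor with an estimator that limits the influence of every frequency.

In dimension $n$, the state matrix is estimated from $T$ samples with error $O(\sqrt{n/T}+\mathcal S)$, up to a boundary term. Each Fourier frequency adds at most $1/T$ to $\mathcal S$, whatever its amplitude. We prove that this bound is minimax optimal and extend it to state-dependent unmodeled dynamics. For nonlinear unmodeled dynamics with fading memory, we determine the minimax rates for both system matrices over all input policies, and attain them with a bounded periodic input. Finally, we show that under Gaussian white-noise exploration, every estimator has worst-case error $\exp(-O(\sqrt{\log T}))$ or larger on a class where the periodic input achieves $O(T^{-1/2})$.

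## 1. Introduction

Controllers for aircraft, robots and power systems are usually designed around linear models. The physical plant also contains nonlinearities and neglected modes, and these respond to the same input that is applied to learn the model. Their effect does not average out as noise does, so a longer experiment need not give a better model.

Deterministic inputs with few spectral lines are attractive in this setting because they are bounded and easy to realize. The existing finite-time analysis uses them to keep the unmodeled response small. We use a different property: even a large response to such an input typically occupies few frequencies. At the remaining frequencies, the state is driven by process noise, which reveals the state matrix.

The tool we propose is a measure of how many frequencies a signal occupies above the noise level. We show that it (a) bounds the estimation error in finite time, (b) gives the optimal order of that error, and (c) leads to inputs that no adaptive or randomized experiment improves upon in rate.

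## 2. Problem Formulation

We study the model of Sarker et al. [1],

$$x_{k+1}=A_*x_k+B_*u_k+w_k+\eta_k,\qquad k=0,\dots,T-1,\tag{1}$$

$$w_k=f(x_0,w_{k-1},\dots,w_0,u_k,\dots,u_0).\tag{2}$$

The state $x_k\in\mathbb R^n$ is observed, $x_0$ is deterministic, and $u_k\in\mathbb R^m$ is chosen by the user. The noise is i.i.d. with covariance $\Sigma$ and is sub-Gaussian with variance proxy $\sigma^2$, meaning $\mathbb Ee^{v^\top\eta_k}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. The matrices $A_*,B_*,\Sigma$, the map $f$ and the noise law are unknown. If $u$ is deterministic, so is $w$.

Let $\bar\phi(\omega)$ and $\bar w(\omega)$ be the line amplitudes of $\phi_k=(x_k,u_k)$ and $w_k$. Let $\bar\Phi$ be a matrix of $n+m$ linearly independent amplitudes $\bar\phi(\omega)$. For stable $A_*$ and Lipschitz $f$, the main theorem of [1] bounds the least-squares error by

$$\tilde O\Big(\frac{\|\bar\Phi^{-1}\|}{\sqrt T}+\|\bar\Phi^{-1}\|^2\sum_\omega\big(\|\bar\phi(\omega)\|+T^{-1/2}\big)\|\bar w(\omega)\|\Big).\tag{3}$$

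A single line common to $\phi$ and $w$ makes the second term a constant. Our goal is to find out how much of this term is unavoidable.

**Related Work.** For $w=0$, least squares has been analyzed sharply [2, 3, 4], and finite-time input design is treated in [5, 6, 7]. Robust variants allow disturbances that do not react to a randomized input [8], or corruptions at a fraction of the time steps [9, 10]. Neither case covers (2). Xin et al. [11] learn the linearization of a nonlinear state equation at rate $T^{-1/4}$, using a state reset before every sample. Their model has no hidden memory and is not comparable with (2).

The closest ideas come from robust spectrum estimation. Chiu [12] and von Sachs [13] limit the influence of periodogram ordinates to suppress spectral peaks. Gillberg and Gustafsson [14] develop an asymptotic, locally minimax theory for continuous-time ARMA models with narrow-band disturbances and no deterministic input. Separating noise from nonlinear distortion by periodic excitation is classical [15]. Our contribution is a finite-sample theory for arbitrary forcing, with optimal dimension dependence and lower bounds over all inputs.

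We also borrow four devices:

- estimating a variance by inverting a bounded transform (see [16]);
- fitting a covariance matrix to directional estimates (see [17]);
- hiding a change of variance in a rough random mean [18];
- high-order differentiation of a noisy function [19].

Our estimator is stated below. The notation is collected at the end of this section.

> **Algorithm 1.**
>
> **Require:** a trajectory and a scale $\tau$. To estimate $B_*$, also deterministic weights $g_k\in\mathbb R^m$ with $\langle u,g\rangle=I$, such as $g_k=\langle u,u\rangle^{-1}u_k$.
>
> 1. Split $\Omega_T$ into blocks $\mathcal B$ of consecutive frequencies with $\lfloor\sqrt T\rfloor\le|\mathcal B|\le2\sqrt T$. For $y\in\mathbb C^{\Omega_T}$, define
> $$G(y)=\sum_{\mathcal B}|\mathcal B|\,h\Big(\frac1{|\mathcal B|}\sum_{\omega\in\mathcal B}e^{-|y_\omega|^2}\Big),\qquad h(t)=\begin{cases}1/t-1,&t\ge1/2,\\3-4t,&t<1/2.\end{cases}$$
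> 2. Take a $1/4$-net $\mathcal V$ of the unit sphere of $\mathbb R^{2n}$ with $|\mathcal V|\le9^{2n}$. For $v=(v_1,v_2)\in\mathcal V$, set $y^v_\omega=(v_1+zv_2)^\top\mathbf x(\omega)/\tau$.
> 3. Choose a symmetric $\hat\Pi\in\mathbb R^{2n\times2n}$ minimizing $\max_{v\in\mathcal V}|v^\top\hat\Pi v-\tau^2G(y^v)/T|$.
> 4. Return $\hat A=\hat\Pi_{21}\hat\Pi_{11}^\dagger$ and $\hat B=\frac1T\sum_k(x_{k+1}-\hat Ax_k)g_k^\top$.

### 2.1 Summary of Results

- We replace the error floor in (3), for $A_*$, by a sum to which each frequency contributes at most $1/T$. The bound has no logarithmic factors in $T$ and needs no condition on $f$ or $\bar\Phi$ (Section 5, Theorem 1).
- We prove a matching lower bound for all estimators and input policies (Section 5.1, Theorem 2).
- Under fading memory, we obtain minimax rates for both $A_*$ and $B_*$. For fixed $m$, they are sharp in $T$, $n$ and the confidence level (Section 6, Theorem 3).
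- Sarker et al. showed that white-noise inputs can make least squares inconsistent. We show that they prevent every estimator from attaining a polynomial rate (Section 6.1, Theorem 4).

Let $R(z)=(zI-A_*)^{-1}$ and $\kappa=\max_{|z|=1}\|R(z)\|$. The upper bounds use the following assumption.

**Assumption 1.** The matrix $A_*$ is Schur stable, and $\Gamma=\sum_{i\ge0}A_*^i\Sigma(A_*^i)^\top\succeq\gamma I$ for some $\gamma>0$. A number $\tau\ge\sqrt2\,\sigma\kappa$ is known.

The conditions on $\Gamma$ and $\tau$ are not part of the theorem in [1]. Some excitation by the noise is necessary. If $\eta=0$, replacing $(A_*,w)$ by $(A_*+\Delta,w-\Delta x)$ preserves the trajectory and leaves $w$ deterministic.

Sections 3 and 4 develop the tools, and Sections 5 and 6 state the results. Proofs are in the Appendix.

**Notation.** Let $\Omega_T=\{0,1/T,\dots,(T-1)/T\}$ and $z=e^{j2\pi\omega}$. Bold letters denote the unitary Fourier transform, $\mathbf y(\omega)=T^{-1/2}\sum_{k=0}^{T-1}y_kz^{-k}$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $e_i$ for the standard basis vectors. The letters $c,C$ denote positive absolute constants. For a failure probability $\delta\in(0,1)$, put

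$$\epsilon_T=\sqrt{\frac{n+\log(1/\delta)}T},\qquad\langle y,g\rangle=\frac1T\sum_{k=0}^{T-1}y_kg_k^\top.$$

An *input policy* chooses $u_k$ from the past data and independent randomness.

## 3. Preliminaries

### 3.1 Norm Bounds

We use two standard covering bounds [20, Section 4.4]. First, a symmetric matrix satisfies $\|X\|\le2\max_{v\in\mathcal V}|v^\top Xv|$. Second, let $X$ be a random $d_1\times d_2$ matrix such that $v^\top Xv'$ has variance proxy $b^2$ for all unit $v,v'$. Then, with probability at least $1-e^{-t}$,

$$\|X\|\le Cb\sqrt{d_1+d_2+t}.\tag{4}$$

The resolvent bound controls the powers of $A_*$:

$$\sum_{i\ge0}\|(A_*^i)^\top v\|^2\le\kappa^2\|v\|^2,\qquad\sum_{i\ge0}\|A_*^i\|\le4\kappa^2.\tag{5}$$

The first inequality follows from Parseval's identity for $R(z)=\sum_iz^{-i-1}A_*^i$. It implies $\kappa\ge1$ and $\gamma\le\tau^2$. For the second, a Neumann series gives $\|R(z)\|\le2\kappa$ when $1-1/(2\kappa)\le|z|\le1$. Cauchy's formula then gives $\|A_*^i\|\le2\kappa(1-1/(2\kappa))^{i+1}$.

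### 3.2 The Dynamics in the Frequency Domain

Write the total forcing as

$$B_*u_k+w_k=p_k+q_k,\tag{6}$$

where $p$ is deterministic and $q$ may depend on the noise in any way. The setting of [1] corresponds to $q=0$.

Decompose $x=\mu+\nu+\xi$ into the responses to $p$, $q$ and $\eta$, with $\mu_0=x_0$ and $\nu_0=\xi_0=0$. Let $p^\circ,q^\circ$ agree with $p,q$ except at the last time, where

$$p^\circ_{T-1}=p_{T-1}-(\mu_T-x_0),\qquad q^\circ_{T-1}=q_{T-1}-\nu_T-\xi_T.$$

Then $x_{(k+1)\bmod T}=A_*x_k+\eta_k+p_k^\circ+q_k^\circ$. This gives the exact identity

$$\mathbf x(\omega)=R(z)\big(\boldsymbol\eta+\mathbf p^\circ+\mathbf q^\circ\big)(\omega),\qquad\omega\in\Omega_T.\tag{7}$$

## 4. A Theory of Spectral Occupancy for Discrete Signals

**Definition 1 (Spectral Occupancy).** For $i=1,2$, the occupancy of $y_0,\dots,y_{T-1}$ is

$$\mathcal S_i(y)=\frac1T\sum_{\omega\in\Omega_T}\min\Big\{\frac{\|\mathbf y(\omega)\|}\sigma,1\Big\}^i.$$

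**Remark 1.** Occupancy is small for both narrow-band signals and weak signals. A signal supported on $P$ frequencies of $\Omega_T$ has $\mathcal S_i\le P/T$, regardless of its amplitude. The function $\mathcal S_1$ is subadditive, and

$$\mathcal S_1(y)^2\le\mathcal S_2(y)\le\frac{\sum_k\|y_k\|^2}{\sigma^2T},\qquad\mathcal S_2(y+y')\le2\mathcal S_2(y)+2\mathcal S_2(y').\tag{8}$$

The next result shows that $G$ measures the power of filtered noise, with a bias controlled by the occupancy of whatever is added to it.

**Proposition 1.** *Let $\theta:[0,1]\to\mathbb C^n$ satisfy $\|\theta_\omega\|\le1/\sigma$, and suppose $V(\omega)=\theta_\omega^\top\Sigma\overline{\theta_\omega}$ is $\ell$-Lipschitz. Fix a deterministic sequence $p$ and $t\ge1$. With probability at least $1-2e^{-t}$, simultaneously for all sequences $q$, the vector $y_\omega=\theta_\omega^\top(\boldsymbol\eta+\mathbf p+\mathbf q)(\omega)$ satisfies*

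$$\Big|\frac{G(y)}T-\int_0^1V(\omega)\,d\omega\Big|\le4\mathcal S_2(p)+4\mathcal S_1(q)+C\,\frac{\ell+\sqrt t}{\sqrt T}.$$

The proof is in Appendix B. For non-Gaussian noise, the Fourier coefficients are dependent and $G$ is not convex. The required dimension-free concentration inequality is proved in Appendix A.

## 5. Estimation Bounds for Arbitrary Unmodeled Dynamics

**Theorem 1.** *Consider (1) under Assumption 1. Fix any decomposition (6), and let*

$$\mathcal E=\kappa\epsilon_T+\mathcal S_2(p)+\frac{\|\mu_T-x_0\|^2}{\sigma^2T}+\mathcal S_1(q)+\frac{\|\nu_T\|}{\sigma\sqrt T}.$$

*With probability at least $1-\delta$, Algorithm 1 has both of the following properties.*

*(a) If $\mathcal E\le c\gamma/\tau^2$, then*

$$\|\hat A-A_*\|\le C(1+\|A_*\|)\frac{\tau^2}\gamma\,\mathcal E.$$

*(b) If $u$ is deterministic, then*

$$\|\hat B-B_*-\langle w,g\rangle\|\le\|\langle x,g\rangle\|\,\|\hat A-A_*\|+C\sigma\|\langle g,g\rangle\|^{1/2}\sqrt{\frac{n+m+\log(1/\delta)}T}.$$

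The proof is in Appendix C. The algorithm knows neither the decomposition nor the occupied frequencies. In the setting of [1], the last two terms of $\mathcal E$ vanish. The third is $O(1/T)$ for bounded forcing, by (5).

The offset $\langle w,g\rangle$ in (b) reflects a lack of identifiability. Replacing $(B_*,w)$ by $(B_*+\Delta,w-\Delta u)$ changes neither the data nor $B_*+\langle w,g\rangle$. Section 6 imposes a condition that identifies $B_*$ and makes the offset vanish at the optimal rate.

**Example 1 (Periodic Forcing).** Suppose the forcing is a bounded deterministic sequence with period $P$ dividing $T$, plus a deterministic transient of bounded energy. Then $\mathcal E\le\kappa\epsilon_T+2P/T+O(1/T)$. Thus up to $\sqrt{nT}$ lines leave the rate $\epsilon_T$ intact. One shared line already stops (3) from converging.

**Example 2 (Arbitrary Frequencies).** For $p_k=a\cos(2\pi\omega_0k+\vartheta)$ with $a\in\mathbb R^n$, summing a geometric series gives

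$$\|\mathbf p(\omega)\|\le\frac{\|a\|}{2\sqrt T\operatorname{dist}(\omega,\pm\omega_0+\mathbb Z)},\qquad\text{so}\qquad\mathcal S_2(p)\le C\Big(\frac1T+\frac{\|a\|}{\sigma\sqrt T}\Big).$$

By (8), any fixed finite sum of sinusoids gives error $O(T^{-1/2})$. Also by (8), $\hat A$ is consistent for every bounded deterministic forcing that such sums approximate arbitrarily well in mean power.

**Example 3 (State-Dependent Dynamics).** Theorem 1 does not require (2), since state-dependent terms can be placed in $q$. For these terms, $\mathcal S_1$ cannot be replaced by $\mathcal S_2$. Take $n=1$, $x_0=0$ and $B_*=0$. The systems $(A_*,w_k)=(0,0)$ and $(\alpha,-\alpha x_k)$ have the same trajectory, although $\mathbb E\mathcal S_2(w)\le\alpha^2$ for both.

**Remark 2.** When $w$ is negligible and the input is large, least squares can be more accurate, and this advantage can be kept. Suppose a bound $e$ on the right side of (a) is known. Return the least-squares estimate $\hat A_{\rm LS}$ if $\|\hat A_{\rm LS}-\hat A\|\le2e$, and return $\hat A$ otherwise. Whenever the bound in (a) holds, the triangle inequality shows that the error is at most $\min\{\|\hat A_{\rm LS}-A_*\|,3e\}$.

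The net in Algorithm 1 has size exponential in $n$. The following variant runs in polynomial time, at the cost of a larger weight on the occupancy. It is least squares after deleting the large Fourier coefficients.

**Proposition 2.** *Let $q=0$ and $b^2=C_0(n+\log(T/\delta))$, where $C_0$ is a sufficiently large absolute constant. Replace Steps 1–3 by*

$$\mathbf y(\omega)=\frac1\tau\begin{bmatrix}\mathbf x(\omega)\\z\,\mathbf x(\omega)\end{bmatrix},\qquad\hat\Pi=\frac{\tau^2}T\sum_{\omega:\ \|\mathbf y(\omega)\|\le2b}\mathbf y(\omega)\mathbf y(\omega)^*.$$

*Then Theorem 1 holds with $b^2\mathcal S_2(p)$ in place of $\mathcal S_2(p)$.*

### 5.1 Lower Bound for All Input Policies

All our lower bounds take $x_0=0$ and $\eta_k\sim\mathcal N(0,\sigma^2I)$. Fix any $B_0\in\mathbb R^{n\times m}$ and set $u_{-1}=0$. Consider the systems

$$A_*=A,\qquad B_*=(I-A)B_0,\qquad w_k=AB_0(u_k-u_{k-1})+o_k.\tag{9}$$

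Their unmodeled part is a high-pass filter plus a sequence $o$.

**Theorem 2.** *Let $\delta\le1/8$, $\epsilon_T\le1$ and $\beta\in[0,1]$. For every input policy and every estimator, there are a matrix $A$ with $\|A\|\le1/2$ and a deterministic $o$ with $T^{-1}\sum_k\|o_k\|^2\le\beta\sigma^2$ such that, under (9),*

$$\mathbb P\big(\|\hat A-A_*\|\ge c(\epsilon_T+\beta)\big)\ge\delta.$$

The proof is in Appendix E. These systems satisfy Assumption 1 with $\gamma=\sigma^2$ and $\tau=3\sigma$. For $B_0=0$, they have $\mathcal E\le2\epsilon_T+3\beta$. Hence Theorem 1(a) is minimax optimal up to an absolute constant on systems with $\|A_*\|\le1/2$, Gaussian noise $\mathcal N(0,\sigma^2I)$, and a given bound on the occupancy and boundary terms. Since $B_0$ and the policy are arbitrary, larger inputs do not improve the worst case.

## 6. Minimax Rates for Spectral Lines-Based Exploration

We now identify both matrices. We assume that the unmodeled dynamics have fading memory, in the spirit of [21], and that their response to a small constant input is of higher than first order.

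**Assumption 2.** The system starts at rest: $x_0=0$, $u_k=0$ for $k<0$, and $w_k=f(u_k,u_{k-1},\dots)$. There are $L,M>0$, $\rho\in(0,1)$, $s>1$ and $H\ge0$ such that the following hold for inputs bounded by $M$.

1. $\|f(\mathsf u)-f(\mathsf u')\|\le L\sup_{i\ge0}\rho^i\|\mathsf u_i-\mathsf u_i'\|$.
2. $\|f(v,v,\dots)-f_0(v)\|\le H\|v\|^s$, where $f_0$ is an unknown polynomial of degree at most $r=\lceil s\rceil$ with no constant or linear term.

The second condition assigns all of the linear static gain to $B_*$. The gain $L$ need not be small.

Set $N=\lceil\sqrt T\rceil$ and $a=\min\{M,(\epsilon_T/H)^{1/s}\}$, with $a=M$ if $H=0$. We apply one cycle of a sine wave to each channel in turn. With $i(k)=1+(\lfloor k/N\rfloor\bmod m)$, let

$$u_k=a\sin\Big(\frac{2\pi k}N\Big)e_{i(k)},\qquad g_k=\frac{2m}a\sum_{l=1}^rl\sin\Big(\frac{2\pi lk}N\Big)e_{i(k)}.\tag{10}$$

The experiment stops at the largest multiple of $mN$ not exceeding $T$. For $m=1$, the input is a single sinusoid, whatever the state dimension. The harmonics in $g$ cancel $f_0$.

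Let $\mathcal C$ be the class of systems satisfying Assumption 2 with given parameters, $\|A_*\|\le1/2$, $\|B_*\|\le2$, and noise $\mathcal N(0,\sigma^2I)$.

**Theorem 3.** *(a) Under Assumptions 1 and 2, there is a $K$, depending only on $m,s,L,\rho,M,\sigma,\tau,\gamma$ and a bound on $\|B_*\|$, with the following property. If $\epsilon_T\le1/K$, then Algorithm 1 with (10) satisfies, with probability at least $1-\delta$,*

$$\|\hat A-A_*\|\le K\epsilon_T,\qquad\|\hat B-B_*\|\le K\big(\epsilon_T+H^{1/s}\epsilon_T^{1-1/s}\big).$$

*The polynomial-time estimator of Proposition 2 has the same guarantee if also $T\ge(n+\log(1/\delta))^3$.*

*(b) Let $\delta\le1/8$, and let $\epsilon_T$ be sufficiently small in terms of $L,\rho,s,H,\sigma$. For every input policy and every estimator, each of the events*

$$\|\hat A-A_*\|\ge c\,\epsilon_T,\qquad\|\hat B-B_*\|\ge c\big(\epsilon_T+H^{1/s}(\sigma\epsilon_T)^{1-1/s}\big)$$

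*has probability at least $\delta$ for some system in $\mathcal C$.*

The proof is in Appendix F. In terms of $T$, the minimax rate is $T^{-1/2}$ for $A_*$. For $B_*$, it is $T^{-(s-1)/(2s)}$ if $H>0$, and $T^{-1/2}$ if $H=0$.

**Example 4 (Filters and Nonlinearities).** A stable finite-dimensional filter with zero static gain, followed by a Lipschitz map vanishing at zero, satisfies Assumption 2 with $H=0$. The square of any stable finite-dimensional filter does too, with $s=2$. This is the nonlinearity used in the experiments of [1]. In both cases, the two matrices are estimated at rate $\epsilon_T$ with an input of fixed amplitude.

### 6.1 Lower Bound for All Estimators under White Noise

**Theorem 4.** *Let $u_k=\tilde u_k+d_k$, where $\tilde u_k$ is chosen by any input policy and $d_k\sim\mathcal N(0,\sigma_u^2I)$ is then drawn independently, with $\sigma_u>0$. There are $K$ and $T_0$, depending only on $L,\rho,\sigma,\sigma_u$, such that the following holds for $T\ge T_0$. For every estimator, some system in $\mathcal C$ with $H=0$ satisfies*

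$$\mathbb P\big(\|\hat A-A_*\|\ge e^{-K\sqrt{\log T}}\big)\ge1/3.$$

*The same statement holds for $B_*$.*

The proof is in Appendix G. On this class, a small error $\varepsilon$ requires at least $\exp(K^{-2}\log^2(1/\varepsilon))$ samples under Gaussian exploration of fixed variance. The input (10) needs $O(\varepsilon^{-2})$. The reason is that long windows of a random input do not nearly repeat, so a deterministic function of those windows can imitate fresh noise.

## 7. Conclusions

The error floor in the spectral-lines bound can be removed by changing the estimator. For the state matrix, the optimal worst-case error is governed by the spectral occupancy of the forcing. Under fading memory, a periodic input is minimax optimal for both matrices, while Gaussian exploration has superpolynomial sample complexity.

We have not determined whether Theorem 1 is attainable in polynomial time without the extra factor in Proposition 2. Nor have we determined the sharp dependence on $\kappa$ and $m$.

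## References

1. A. Sarker, P. Fisher, J. E. Gaudio, A. M. Annaswamy. Accurate parameter estimation for risk-aware autonomous systems. arXiv:2006.12687.
2. M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, B. Recht. Learning without mixing: Towards a sharp analysis of linear system identification. COLT, 2018.
3. Y. Jedra, A. Proutiere. Finite-time identification of stable linear systems: Optimality of the least-squares estimator. CDC, 2020.
4. Y. Zhou, S. Tu. CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270.
5. A. Wagenmaker, K. Jamieson. Active learning for identification of linear dynamical systems. COLT, 2020.
6. J. Venkatasubramanian, J. Köhler, F. Allgöwer. Beyond asymptotics: Targeted exploration with finite-sample guarantees. arXiv:2504.02380.
7. K. Ito, A. Proutiere. Optimal centered active excitation in linear system identification. arXiv:2604.05518.
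8. M. Simchowitz, R. Boczar, B. Recht. Learning linear dynamical systems with semi-parametric least squares. COLT, 2019.
9. J. Kim, J. Lavaei. System identification under noise and attack regimes: Agnostic and composite robustness. arXiv:2602.07288.
10. A. K. Ruwanpathirana, H. Tyagi. RobustLDS: Learning linear dynamical systems under adversarial corruptions. arXiv:2610.11906.
11. L. Xin, B. She, Q. Dou, G. Chiu, S. Sundaram. Learning linearized models from nonlinear systems under initialization constraints with finite data. arXiv:2505.04954.
12. S.-T. Chiu. Peak-insensitive parametric spectrum estimation. Stochastic Process. Appl., 1990.
13. R. von Sachs. Peak-insensitive non-parametric spectrum estimation. J. Time Ser. Anal., 1994.
14. J. Gillberg, F. Gustafsson. Minimax-optimal robust identification of continuous-time systems: Handling narrow-band disturbances in the frequency domain. arXiv:2609.23835.
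15. R. Pintelon, J. Schoukens. *System Identification: A Frequency Domain Approach*. Wiley, 2012.
16. L. Comminges, O. Collier, M. Ndaoud, A. B. Tsybakov. Adaptive robust estimation in sparse vector model. arXiv:1802.04230.
17. S. Mendelson, N. Zhivotovskiy. Robust covariance estimation under $L_4$–$L_2$ norm equivalence. Ann. Statist., 2020.
18. L. Wang, L. D. Brown, T. T. Cai, M. Levine. Effect of mean on variance function estimation in nonparametric regression. Ann. Statist., 2008.
19. B. T. Polyak, A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. Probl. Inf. Transm., 1990.
20. R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
21. S. Boyd, L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. IEEE Trans. Circuits Syst., 1985.
22. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
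23. A. Maurer, M. Pontil. Some Hoeffding- and Bernstein-type concentration inequalities. arXiv:2102.06304.
24. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

# Appendix

**Organization of the appendix.** Appendix A contains three probabilistic lemmas. Appendices B–D prove the general upper bounds, and Appendices E–G prove Theorems 2–4.

## A. Probabilistic Inequalities

**Lemma 1 (Concentration).** *Let $\zeta_0,\dots,\zeta_{T-1}$ be independent sub-Gaussian vectors with variance proxy $1$. Let $\Lambda=[\Lambda_0\ \cdots\ \Lambda_{T-1}]$ satisfy $\|\Lambda\|\le1$, $\|\Lambda_k\|_F\le1$ and $\|\Lambda\|_F^2\le D$. Suppose $\nabla F$ is $1$-Lipschitz and $\|\nabla F(y)\|^2\le D+\|y\|^2$. Then $Z=F(\sum_k\Lambda_k\zeta_k)$ satisfies $\operatorname{Var}Z\le CD$, and*

$$\mathbb P\big(|Z-\mathbb EZ|>C(\sqrt{Dt}+t)\big)\le2e^{-t}\qquad(t>0).$$

*Proof.* If $\zeta$ has variance proxy $1$, $\|X\|\le1$, and $\chi$ is an independent standard Gaussian vector, then

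$$\mathbb Ee^{\|X\zeta\|^2/4}=\mathbb Ee^{\chi^\top X\zeta/\sqrt2}\le\mathbb Ee^{\|X^\top\chi\|^2/4}\le e^{\|X\|_F^2/2}.\tag{11}$$

Put $Y=\sum_k\Lambda_k\zeta_k$, $Q_k=\|\Lambda_k\zeta_k\|^2$, $t_k=\|\Lambda_k\|_F^2$ and $U=(\|Y\|^2+\sum_kQ_k)/8$. By (11), independence and Cauchy–Schwarz, $\mathbb Ee^U\le e^{D/2}$. Since $|F(y)|\le\text{const}+\|y\|^2$, all expectations below are finite for $|\lambda|\le c$.

Let $\mathbb E_k$ integrate over $\zeta_k$ alone. Taylor's formula gives

$$Z=F(Y-\Lambda_k\zeta_k)+a_k^\top\zeta_k+r_k,\qquad a_k=\Lambda_k^\top\nabla F(Y-\Lambda_k\zeta_k),\qquad|r_k|\le Q_k/2.$$

The vector $a_k$ does not depend on $\zeta_k$. If $t_k=0$, then $r_k=0$. Otherwise, (11) with $X=\Lambda_k/\sqrt{t_k}$ shows that $r_k$ has conditional sub-exponential norm at most $2t_k$. Cauchy–Schwarz and the moment generating function bound for centered sub-exponential variables [20, Proposition 2.7.1] give

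$$\log\mathbb E_ke^{2\lambda(Z-\mathbb E_kZ)}\le C\lambda^2(\|a_k\|^2+t_k),\qquad|\lambda|\le c.$$

Write $\operatorname{Ent}W=\mathbb E[W\log W]-\mathbb EW\log\mathbb EW$. For a centered variable $X$, Jensen's inequality gives $\operatorname{Ent}e^X\le\mathbb Ee^X\log\mathbb Ee^{2X}$, as observed in [23, Lemma 5.1]. Moreover,

$$\sum_k\|a_k\|^2\le2\|\Lambda^\top\nabla F(Y)\|^2+2\sum_kQ_k\le2D+16U.$$

Subadditivity of entropy [22, Chapter 4] therefore yields

$$\operatorname{Ent}e^{\lambda Z}\le\sum_k\mathbb E\operatorname{Ent}_ke^{\lambda Z}\le C\lambda^2\,\mathbb E[e^{\lambda Z}(D+U)].$$

The variational formula for entropy gives

$$\mathbb E[e^{\lambda Z}U]\le\operatorname{Ent}e^{\lambda Z}+\mathbb Ee^{\lambda Z}\log\mathbb Ee^U.$$

For small $|\lambda|$, the entropy term can be absorbed on the left, leaving $\operatorname{Ent}e^{\lambda Z}\le CD\lambda^2\mathbb Ee^{\lambda Z}$. This says that the derivative of $\lambda^{-1}\log\mathbb Ee^{\lambda Z}$ is at most $CD$. Integrating from zero gives $\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le CD\lambda^2$ for $|\lambda|\le c$, which implies both claims. ∎

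**Lemma 2 (Testing).** *Let $\delta\le1/8$. Suppose laws $\mathbb P_v$, indexed by the unit ball of $\mathbb R^n$, satisfy $\mathrm{KL}(\mathbb P_v\|\mathbb P_0)\le(n+\log(1/\delta))/6$. Then every estimator has $\mathbb P_v(\|\hat v-v\|\ge1/8)\ge\delta$ for some $v$.*

*Proof.* We use the Fano and Bretagnolle–Huber inequalities [24, Chapter 2]. If $n\ge\log(1/\delta)$, take a $1/4$-separated subset of the ball with at least $4^n$ points. Fano's inequality gives error probability at least $1-(n/3+\log2)/(n\log4)\ge1/4$.

Otherwise, $\mathrm{KL}(\mathbb P_{e_1}\|\mathbb P_0)\le\frac13\log(1/\delta)$. Every test between these two laws has maximal error probability at least $\frac14e^{-\mathrm{KL}}\ge\frac14\delta^{1/3}\ge\delta$. ∎

**Lemma 3 (Masking).** *Let $\alpha\in(0,1/4]$. Let $\zeta_k$, $k\ge0$, be i.i.d. $\mathcal N(0,1)$ and independent of $\eta_k\sim\mathcal N(0,\sigma^2I)$, and set $\zeta_{-1}=0$. Consider $X_{k+1}=AX_k+o_k+\eta_k$ with $X_0=0$, under the two hypotheses*

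$$\begin{aligned}\mathsf H_0:&\quad A=0,&o_k&=\sigma\frac{\sqrt{\alpha(2-\alpha)}}{1-\alpha}\,\zeta_ke_1,\\\mathsf H_1:&\quad A=\alpha e_1e_1^\top,&o_k&=\sigma\frac{\sqrt\alpha}{1-\alpha}(\zeta_k-\zeta_{k-1})e_1.\end{aligned}$$

*The two laws of $(X_1,\dots,X_T)$ are within total variation distance $\alpha$. Under both, $\mathbb E\|o_k\|^2\le4\alpha\sigma^2$.*

*Proof.* The last claim is immediate. Only the first coordinate differs between the hypotheses. It is an invertible function of $Y_k=e_1^\top(X_{k+1}-\alpha X_k)/\sigma$, $0\le k<T$.

Under both hypotheses, $Y$ is centered Gaussian with tridiagonal covariance. The adjacent off-diagonal entries are $-\alpha/(1-\alpha)^2$, and the diagonal entries after the first are $(1+\alpha^2)/(1-\alpha)^2$. The first diagonal entry is larger under $\mathsf H_0$, by $\alpha/(1-\alpha)$.

The covariance under $\mathsf H_1$ dominates $I$. Hence $\mathrm{KL}(\mathsf H_0\|\mathsf H_1)=\frac12(t-\log(1+t))$ for some $t\in[0,2\alpha]$. This is at most $\alpha^2$, and Pinsker's inequality finishes the proof. ∎

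## B. Proof of Proposition 1

Identify $\mathbb C$ with $\mathbb R^2$ and let $\varphi(y)=e^{-|y|^2}$. Then $0\le\varphi\le1$, $\|\nabla\varphi\|\le1$, $\|\nabla^2\varphi\|\le2$, and the third derivatives are bounded. On $[0,1]$, we have $0\le h\le3$ and $|h'|\le4$, and $h'$ is $16$-Lipschitz.

*Removing $q$.* These bounds give

$$|G(y)-G(y')|\le4\sum_\omega\min\{|y_\omega-y'_\omega|,1\}.$$

Thus deleting $q$ changes $G/T$ by at most $4\mathcal S_1(q)$ on every sample path. Assume from now on that $q=0$, and put $b_\omega=\theta_\omega^\top\mathbf p(\omega)$.

*Fluctuations.* For $J\subseteq\Omega_T$, let $\Lambda$ be the real-linear map from $(\eta_k/\sigma)_k$ to $(\theta_\omega^\top\boldsymbol\eta(\omega))_{\omega\in J}$. Parseval's identity gives $\|\Lambda\|\le1$. Also,

$$\|\Lambda_k\|_F^2=\frac{\sigma^2}T\sum_{\omega\in J}\|\theta_\omega\|^2\le\frac{|J|}T.$$

So $\Lambda$ satisfies the conditions of Lemma 1 with $D=|J|$.

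Let $U_{\mathcal B}=|\mathcal B|^{-1}\sum_{\omega\in\mathcal B}\varphi(y_\omega)$, which is $|\mathcal B|^{-1/2}$-Lipschitz in the coordinates of its block. Since $\nabla_\omega G=h'(U_{\mathcal B})\nabla\varphi(y_\omega)$, we have $\|\nabla G\|^2\le16T$, and $\nabla G$ is $24$-Lipschitz. Apply Lemma 1 to $G(b+\cdot)/24$. With probability at least $1-2e^{-t}$,

$$|G-\mathbb EG|\le C\sqrt{Tt}.$$

Here the linear term in $t$ is absorbed if $t\le T$. If $t>T$, the bound follows from $0\le G\le3T$.

Lemma 1 applied to $|\mathcal B|U_{\mathcal B}/2$ gives $\operatorname{Var}U_{\mathcal B}\le C/|\mathcal B|$. By Taylor's formula, $|\mathbb Eh(U_{\mathcal B})-h(\mathbb EU_{\mathcal B})|\le C/|\mathcal B|$. There are at most $2\sqrt T$ blocks, so

$$\Big|\mathbb EG-\sum_{\mathcal B}|\mathcal B|\,h(\mathbb EU_{\mathcal B})\Big|\le C\sqrt T.\tag{12}$$

*The mean.* The variable $\theta_\omega^\top\boldsymbol\eta(\omega)$ is a sum of $T$ independent centered terms, each with third absolute moment at most $CT^{-3/2}$. Following Lindeberg, replace them one at a time by Gaussian vectors with the same real covariance. By a third-order Taylor expansion, $\mathbb E\varphi(y_\omega)$ changes by at most $C/\sqrt T$ in total.

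If $z^2\ne1$, then $\sum_kz^{-2k}=0$. The Gaussian sum is then circularly symmetric with variance $V=V(\omega)\in[0,1]$, and the resulting expectation is $(1+V)^{-1}e^{-|b_\omega|^2/(1+V)}$. Thus, except at two frequencies at most,

$$\Big|\mathbb E\varphi(y_\omega)-\frac1{1+V(\omega)}\Big|\le\min\{|b_\omega|^2,1\}+\frac C{\sqrt T}.$$

At the exceptional frequencies, the difference is at most $1$. Hence replacing each $\mathbb EU_{\mathcal B}$ in (12) by the block average of $(1+V)^{-1}$ costs at most $4T\mathcal S_2(p)+C\sqrt T$.

Finally, $h$ is monotone and $h((1+V)^{-1})=V$. So $h$ of this block average lies between the minimum and maximum of $V$ on the block. It is therefore within $2\ell/\sqrt T$ of the mean of $V$ over $\bigcup_{\omega\in\mathcal B}[\omega,\omega+1/T)$. Summing over the blocks proves the claim. ∎

## C. Proof of Theorem 1

For $v\in\mathcal V$, put $\theta_\omega^\top=(v_1+zv_2)^\top R(z)/\tau$. By (7), $y^v$ has the form in Proposition 1, with sequences $p^\circ$ and $q^\circ$. We have

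$$\|\theta_\omega\|\le\frac{\sqrt2\kappa}\tau\le\frac1\sigma,\qquad\Big\|\frac{d\theta_\omega}{d\omega}\Big\|\le\frac{2\pi(\kappa+\sqrt2\kappa^2)}\tau\le\frac{4\pi\kappa}\sigma.$$

Thus $V$ is $8\pi\kappa$-Lipschitz. Expanding $R$ in its series gives $\int R\Sigma R^*d\omega=\Gamma$ and $\int zR\Sigma R^*d\omega=A_*\Gamma$. Consequently,

$$\tau^2\int_0^1V=v^\top\Pi v,\qquad\Pi=\begin{bmatrix}\Gamma&\Gamma A_*^\top\\A_*\Gamma&\Gamma\end{bmatrix}.$$

By (5), $\xi_T$ has variance proxy $\sigma^2\kappa^2$. By (4), with probability at least $1-\delta/3$,

$$\|\xi_T\|/(\sigma\sqrt T)\le C\kappa\epsilon_T.\tag{13}$$

On this event, Remark 1 gives $\mathcal S_2(p^\circ)+\mathcal S_1(q^\circ)\le C\mathcal E$.

Apply Proposition 1 with $t=2n\log9+\log(6/\delta)$ and take a union bound over $\mathcal V$. Outside a further event of probability $\delta/3$,

$$\max_{v\in\mathcal V}|\tau^2G(y^v)/T-v^\top\Pi v|\le C\tau^2\mathcal E.$$

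The minimizer $\hat\Pi$ satisfies the same inequality. Hence $E=\hat\Pi-\Pi$ has $\|E\|\le C\tau^2\mathcal E$. If $\mathcal E\le c\gamma/\tau^2$, then $\hat\Pi_{11}\succeq\gamma I/2$, and (a) follows from

$$\hat A-A_*=(E_{21}-A_*E_{11})\hat\Pi_{11}^{-1}.$$

For (b), the condition $\langle u,g\rangle=I$ gives

$$\hat B-B_*-\langle w,g\rangle=(A_*-\hat A)\langle x,g\rangle+\langle\eta,g\rangle.$$

For unit $v,v'$, the variable $v^\top\langle\eta,g\rangle v'$ has variance proxy $\sigma^2\|\langle g,g\rangle\|/T$. Apply (4) with failure probability $\delta/3$. ∎

## D. Proof of Proposition 2

The proof of (b) is unchanged. For (a), it suffices to bound $\|\hat\Pi-\Pi\|$, and we may assume $\kappa\epsilon_T\le c$. Each of the four random bounds below is taken with failure probability $\delta/6$. All matrix sums below are real, by conjugate symmetry.

Using (7), write $\mathbf y=\mathbf y_1+\mathbf y_2+\mathbf y_3$. These are the images of $\mathbf p^\circ$, $\boldsymbol\eta$ and $\mathbf q^\circ$ under a frequency-dependent matrix of norm at most $1/\sigma$. Set $\mathbf e=\mathbf y_2+\mathbf y_3$.

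By (13), $\max_\omega\|\mathbf y_3\|\le C\kappa\epsilon_T$. Each $\mathbf y_2(\omega)$, viewed in $\mathbb R^{4n}$, has variance proxy $1$. So (4) and a union bound give $\max_\omega\|\mathbf e\|\le b$.

For each $v\in\mathcal V$, apply Lemma 1 with $F(y)=\|y\|^2/2$ and the map $\Lambda$ of Appendix B. The mean of $T^{-1}\sum_\omega|v^\top\mathbf y_2|^2$ is a Riemann sum for $\int V$, with error at most $8\pi\kappa/T$. A union bound, followed by Cauchy–Schwarz to include $\mathbf y_3$, gives

$$\Big\|\frac1T\sum_\omega\mathbf e\mathbf e^*-\frac\Pi{\tau^2}\Big\|\le C\kappa\epsilon_T.$$

Now let $J=\{\omega:\|\mathbf y_1\|\le b\}$, which is deterministic, and put

$$S=\frac1T\sum_\omega\min\{\|\mathbf y_1\|^2,b^2\}\le2b^2\mathcal S_2(p)+\frac{2\|\mu_T-x_0\|^2}{\sigma^2T}.$$

Every frequency in $J$ is retained. The difference between $\hat\Pi/\tau^2$ and $T^{-1}\sum_\omega\mathbf e\mathbf e^*$ has four parts:

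- Frequencies outside $J$ contribute at most $5b^2|J^c|/T\le5S$.
- The terms $\mathbf y_1\mathbf y_1^*$ on $J$ contribute at most $S$.
- The cross terms of $\mathbf y_1$ and $\mathbf y_3$ on $J$ contribute at most $C\kappa\epsilon_T\sqrt S$.
- The cross terms of $\mathbf y_1$ and $\mathbf y_2$ on $J$ contribute at most $C\epsilon_T\sqrt S$. Indeed, by Parseval's identity, each bilinear form of $T^{-1}\sum_J\mathbf y_1\mathbf y_2^*$ in unit vectors has variance proxy $S/T$, so (4) applies.

Therefore $\|\hat\Pi-\Pi\|\le C\tau^2(\kappa\epsilon_T+S)$, and we conclude as in Appendix C. ∎

## E. Proof of Theorem 2

Under (9), the observable sequence $X_k=x_k-B_0u_{k-1}$ satisfies

$$X_{k+1}=AX_k+o_k+\eta_k,\qquad X_0=0,\tag{14}$$

for every policy. The data are a function of $X$ and the independent randomness of the policy. This function does not depend on $(A,o)$, so it suffices to compare laws of $X$.

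First take $o=0$ and $A=\alpha ve_1^\top$, where $\|v\|\le1$ and $\alpha=\epsilon_T/3$. The first coordinate of $X_k$ has variance at most $2\sigma^2$. Hence

$$\mathrm{KL}(\mathbb P_v\|\mathbb P_0)=\frac1{2\sigma^2}\sum_k\mathbb E_v\|AX_k\|^2\le T\alpha^2.$$

By Lemma 2, the error is at least $\epsilon_T/24$ with probability at least $\delta$, for some $v$.

Next, for $\beta>0$, use Lemma 3 with $\alpha=\beta/32$. Under one of its hypotheses, the error is at least $\alpha/2$ with probability at least $(1-\alpha)/2$. By Markov's inequality, $o$ violates the power constraint with probability at most $1/8$. So for some admissible realization of $o$, the error probability is at least $(1-\alpha)/2-1/8\ge\delta$.

The larger of the two bounds proves the theorem. ∎

## F. Proof of Theorem 3

**Part (a).** The constant $K$ may increase from line to line. For small $\epsilon_T$, we have $N>2r$ and at least half of the samples are used. We may therefore assume that $P=mN$ divides $T$ and that $N\ge\sqrt T$. Take $q=0$. Note that $\|u_k-u_{k-1}\|\le2\pi a/N$, including when the channel changes.

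*The state matrix.* Let $\tilde p$ be the forcing generated by the two-sided periodic extension of $u$. It has period $P$, and its increments are bounded by $K/N$. Parseval's identity gives

$$\sum_\omega|z-1|^2\|\tilde{\mathbf p}(\omega)\|^2\le KT/N^2.$$

Its transform is supported on $\omega=l/P$ modulo $1$, with $|l|\le P/2$. At these frequencies, $|z-1|\ge4|l|/P$. Thus $\sum_ll^2\|\tilde{\mathbf p}(l/P)\|^2\le KT$. Splitting the occupancy sum at $|l|=T^{1/3}$ gives $\mathcal S_2(\tilde p)\le KT^{-2/3}$.

Fading memory gives $\|p_k-\tilde p_k\|\le La\rho^{k+1}$, so $\mathcal S_2(p)\le KT^{-2/3}$ by (8). Since $f(0,0,\dots)=0$, we have $\|p_k\|\le Ka$, and (5) gives $\|\mu_k\|\le Ka$. Hence $\mathcal E\le K\epsilon_T$, and Theorem 1(a) proves the bound for $\hat A$.

For the estimator of Proposition 2, the additional condition on $T$ gives $b^2T^{-2/3}\le K\epsilon_T$, so the same bound holds.

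*The input matrix.* If $\Psi$ is a trigonometric polynomial of degree at most $r<N/2$, discrete orthogonality gives

$$\Psi'(0)=\frac2N\sum_{k=0}^{N-1}\Psi\Big(\frac{2\pi k}N\Big)\sum_{l=1}^rl\sin\Big(\frac{2\pi lk}N\Big).$$

Apply this to $t\mapsto a\sin(t)e_i$ and $t\mapsto f_0(a\sin(t)e_i)$ for each channel $i$. It yields $\langle u,g\rangle=I$ and $\langle f_0(u),g\rangle=0$. By Assumption 2,

$$\|w_k-f_0(u_k)\|\le Ha^s+\frac{2\pi La}N\sup_{i\ge0}i\rho^i.$$

Since $\|g_k\|\le K/a$, it follows that $\|\langle w,g\rangle\|\le K(Ha^{s-1}+1/N)$.

We also have $\|\langle\mu,g\rangle\|\le K$. By (5) and Young's convolution inequality, each bilinear form of $\langle\xi,g\rangle$ in unit vectors has variance proxy $K/(a^2T)$. So (4) gives $\|\langle x,g\rangle\|\le K(1+\epsilon_T/a)$ with probability at least $1-\delta/2$. Using Theorem 1 with failure probability $\delta/2$, we obtain

$$\|\hat B-B_*\|\le K(Ha^{s-1}+\epsilon_T/a).$$

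Substituting the value of $a$ proves (a).

**Part (b).** Use the first family in Appendix E, with $B_0=e_1e_1^\top$. Its unmodeled dynamics vanish on constant inputs and have fading-memory constant at most $2\alpha/\rho$. The systems therefore belong to $\mathcal C$ for small $\epsilon_T$. Since $B_*=B_0-\alpha ve_1^\top$, the lower bound $\epsilon_T/24$ holds for each of the two matrices.

For $H>0$, define $b$ by $Hb^s=\sigma\epsilon_T/2$, and now put $\alpha=Hb^{s-1}$. Let $\chi(t)=t\min\{1,|t|/b\}^{s-1}$. For $\|v\|\le1$, consider

$$A_*=0,\qquad B_*=\alpha ve_1^\top,\qquad w_k=-\alpha v\,\chi(e_1^\top u_k).$$

The function $\chi$ is $s$-Lipschitz, and $\alpha|\chi(t)|\le H|t|^s$. So these systems belong to $\mathcal C$ once $\alpha\le\min\{2,L/s\}$.

Because $|t-\chi(t)|\le b$, the conditional mean of $x_{k+1}$ has norm at most $\alpha b$ for every input. The chain rule for relative entropy gives, for every policy,

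$$\mathrm{KL}(\mathbb P_v\|\mathbb P_0)\le\frac{T\alpha^2b^2}{2\sigma^2}=\frac{T\epsilon_T^2}8.$$

Lemma 2 gives error at least $\alpha/8\ge H^{1/s}(\sigma\epsilon_T)^{1-1/s}/16$. The larger of the two bounds proves (b). ∎

## G. Proof of Theorem 4

We choose $f$ at random before the experiment, so that it generates the variables $\zeta_k$ of Lemma 3.

*Construction.* Set

$$J=\lceil\sqrt{\log T}\rceil,\qquad\ell=\tfrac12\sigma_ue^{-3J},\qquad\alpha=(\rho e^{-4})^{2J}.$$

Let $\Delta_k=e_1^\top(u_k-u_{k-1})$ and $W_k=(\Delta_k,\dots,\Delta_{k-J+1})/\ell$, so that $W_{-1}=0$. Let $\psi(t)=\cos(\pi t/2)\mathbf 1\{|t|<1\}$. For $i\in\mathbb Z^J$ and $y\in\mathbb R^J$, put $\psi_i(y)=\prod_{t=1}^J\psi(y_t-i_t)$. Then $\sum_i\psi_i(y)^2=1$, and at most $2^J$ terms are nonzero. Call $i$ *active* at time $k$ if $\psi_i(W_k)\ne0$.

Draw independent standard Gaussians $\chi_i$, and let $[\chi_i]$ denote $\chi_i$ clipped to $[-3J,3J]$. Define

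$$\Psi(y)=\sum_{i\ne0}[\chi_i]\psi_i(y),\qquad\zeta_k=\Psi(W_k).$$

Consider the two systems (9) with $B_0=e_1e_1^\top$, where $(A,o)$ is given by the formulas of Lemma 3 with these $\zeta_k$.

*Membership in $\mathcal C$.* For fixed $(\chi_i)$, each $w_k$ is a time-invariant function of the last $J+2$ inputs. It vanishes on constant inputs because $\Psi(0)=0$. The function $\Psi$ is $CJ^22^J$-Lipschitz in the maximum norm. Hence the fading-memory constant is at most

$$\frac{2\alpha}\rho+\frac{C\sigma\sqrt\alpha\,J^22^J}{\ell\rho^{J+1}}\le\frac{2\alpha}\rho+\frac{C\sigma}{\sigma_u\rho}J^2(2/e)^J.$$

For large $T$, this is at most $L$. Both systems then lie in $\mathcal C$ with $H=0$, for every realization of $(\chi_i)$.

*Coupling.* Define an ideal experiment in which, at every time $k\ge0$, all active indices receive fresh, unclipped standard Gaussian coefficients. This includes the index $0$. Since $\sum_i\psi_i^2=1$, the ideal $\zeta_k$ are i.i.d. $\mathcal N(0,1)$. They are independent of $\eta$, $d$ and the randomness of the policy. By (14) and Lemma 3, the two ideal data laws are within total variation distance $\alpha$.

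In the real experiment, reveal each $\chi_i$ when $i$ first becomes active. This couples the real and ideal experiments, and they agree unless one of two events occurs:

- a drawn coefficient exceeds $3J$ in absolute value;
- some index is active at two times $-1\le l<k<T$.

The first event has probability at most $2^{J+1}Te^{-9J^2/2}$.

For a given pair $l<k$, the second event requires $|\Delta_{k-t}-\Delta_{l-t}|<2\ell$ for all $0\le t<J$. When $k-t\ge0$, condition on everything preceding the draw of $d_{k-t}$. The Gaussian density bound shows that this inequality has conditional probability at most $2\ell/\sigma_u=e^{-3J}$. Thus the pair has probability at most $e^{-3J\min\{J,k+1\}}$.

Summing over the pairs, the coupling fails with probability at most

$$\pi_T=2^{J+1}Te^{-9J^2/2}+T^2e^{-3J^2}+J^2e^{-3J}.$$

This tends to zero because $T\le e^{J^2}$.

*Conclusion.* For large $T$, the two real data laws, averaged over $(\chi_i)$, are within total variation distance $\alpha+2\pi_T\le1/3$. Their state matrices differ by $\alpha$ in norm, and so do their input matrices.

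For either matrix, any estimator therefore has error at least $\alpha/2$ with probability at least $1/3$ under one of the two averaged laws. The same then holds for some fixed realization of $(\chi_i)$. Finally, $\alpha/2\ge e^{-K\sqrt{\log T}}$ for a suitable $K$. ∎
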